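# The Cost of a Correlation-Free Power Function in the Sequential Detection of Multiple Side Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

The curtailed sequential test of Wang and Boukai (2024b) can be run without knowing how the side effects of a treatment are correlated, but its power function depends on that correlation. We determine, up to constant factors, what it costs to remove this dependence.

Consider $d\ge2$ arbitrarily dependent binary side effects with a common nominal rate $\theta^0\le1/4$. A test, possibly randomized, must detect with fixed error probabilities a rise of any one rate to $\theta^0(1+\delta)$, where $0<\delta\le1$. With $n_*=1/(\theta^0\delta^2)$, this ordinarily takes order $n_*\log d$ observations. If the power must depend on the marginal rates alone, we prove that the smallest possible maximal sample size is of order $n_*\sqrt d$. The smallest worst-case Average Sample Number (ASN), over tests that need not be curtailed, is of order $n_*\log d\,\log\log d$ for large $d$. We also find the order of the optimal worst-case ASN when the dependence may change the power by at most a given $\varepsilon$. The constants depend only on the error probabilities.

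## 1 Introduction

Wang and Boukai (2024b) extended their sequential procedure for a single side effect (Wang and Boukai, 2024a) to two correlated side effects. Their test stops a vaccination campaign once either count exceeds a critical value, and it is curtailed at a maximal sample size. Its design does not involve the correlation $\rho$, but its operating characteristics do. In their examples the actual error probabilities are calculated retrospectively, from an estimate of $\rho$.

This dependence can be substantial. Apply the same rule to $d$ side effects, and suppose that each count crosses its boundary with probability $q$. The power is $q$ if the side effects always occur together, and $1-(1-q)^d$ if they are independent. For $d=2$ and $q=1/2$ these values are $0.50$ and $0.75$. For $q=d^{-1/2}$ their difference tends to one. We ask whether the whole power function can be made free of the dependence, and at what cost in the two quantities that Wang and Boukai study: the maximal sample size and the ASN.

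In the literature, this kind of requirement goes back to the beginnings of sequential analysis. Dantzig (1940) showed that no nontrivial fixed-sample test of a normal mean has power free of the variance, and Stein (1945) gave a two-stage test that does. For discrete data, realizing a prescribed power function exactly is a Bernoulli factory problem; see Keane and O'Brien (1994), Nacu and Peres (2005) and Łatuszyński et al. (2011). Multivariate factories are studied by Dughmi et al. (2021), Morina et al. (2022), Paes Leme and Niazadeh (2026) and Taylor (2026).

In our problem existence is easy, since a test that reads only one side effect per person cannot be affected by their dependence. Such a test, however, needs on average order $d$ times as many people as a test for a single side effect, by the usual change of measure (Kaufmann et al., 2016). We know of no earlier result that determines the optimal dependence on $d$.

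To state the problem, let $\theta_1,\dots,\theta_d$ be the rates of the side effects. We test

$$H_0:\ \max_j\theta_j\le\theta^0\qquad\text{against}\qquad H_1:\ \max_j\theta_j>\theta^0, \tag{1}$$

with a power requirement whenever some rate reaches $\theta^1=\theta^0(1+\delta)$. Throughout,

$$d\ge2,\qquad 0<\theta^0\le\tfrac14,\qquad 0<\delta\le1,\qquad n_*:=\frac1{\theta^0\delta^2}. \tag{2}$$

For randomized tests with fixed error probabilities, we prove matching upper and lower bounds of the following orders. The first row is standard. In the last row, the two optima are attained by different tests.

| Permitted effect of the dependence on the power | Maximal sample size | Worst-case ASN |
|---|---|---|
| unrestricted | $n_*\log d$ | $n_*\log d$ |
| at most $\varepsilon$, where $(\log d)^{-1/2}\le\varepsilon\le1$ | $n_*\varepsilon^{-1}\log d$ | $n_*\log d\,\log(2/\varepsilon)$ |
| none | $n_*\sqrt d$ | $n_*\log d\,\log(2+\log d)$ |

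Section 2 gives the definitions and the unrestricted benchmark. Section 3 treats the maximal sample size. Its lower bound ends with the argument of Nisan and Szegedy (1994) for the approximate degree of the OR function. Its upper bound is related to search with bounded-error inputs (Høyer et al., 2003) and to noise-robust polynomials (Buhrman et al., 2007; Sherstov, 2013). Those results supply polynomials of degree $O(\sqrt d)$. A test needs more, namely a *bounded* unbiased estimator of such a polynomial from $O(\sqrt d)$ vectors with dependent coordinates, and we construct one.

Section 4 treats the ASN. The additional factor $\log\log d$ comes from joint laws under which an elevated group of side effects could be hidden at many scales at once. Section 5 is a discussion, and the supporting lemmas are proved in Section 6.

## 2 Correlation-Free Sequential Tests

Each person yields a vector in $\{0,1\}^d$ recording which side effects occurred. These vectors are i.i.d. with an arbitrary law $P$, whose mean is $\theta(P)=(\theta_1,\dots,\theta_d)$.

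A *test* consists of a stopping time $M$, finite almost surely under every $P$, and a terminal decision. Both may use auxiliary randomization. We write $\Pi(P)$ for the probability of rejecting $H_0$ and set

$$\overline{ASN}:=\sup_P E_P(M).$$

The test has *maximal sample size* $N$ if $M\le N$ always.

Fix $\alpha,\beta>0$ with $\gamma:=1-\alpha-\beta>0$. An *$(\alpha,\beta)$-test* satisfies

$$\Pi(P)\le\alpha\ \text{ if }\max_j\theta_j\le\theta^0,\qquad \Pi(P)\ge1-\beta\ \text{ if }\max_j\theta_j\ge\theta^1. \tag{3}$$

Theorem 1 of Wang and Boukai (2024b) states its power guarantee at the point where both rates are raised. When the two marginal designs coincide, its proof gives (3).

**Definition.** A test is *$\varepsilon$-free* if $|\Pi(P)-\Pi(P')|\le\varepsilon$ whenever $\theta(P)=\theta(P')$. It is *correlation-free* if it is $0$-free.

For $d=2$, a test is correlation-free exactly when its power does not depend on $\rho$. For larger $d$, the definition covers interactions of every order.

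The letters $c,C$ denote positive constants that depend at most on $(\alpha,\beta)$ and may change from line to line. We write $a\asymp b$ for $cb\le a\le Cb$. For vectors in $\mathbb C^d$, $\|\cdot\|$ is the maximum norm.

**Proposition 1.** *Under (2), the smallest maximal sample size and the infimum of $\overline{ASN}$ over all $(\alpha,\beta)$-tests are both $\asymp n_*\log d$.*

*Proof.* Use the Wang–Boukai rule with maximal sample size $N=\lceil Cn_*\log d\rceil$ and critical value $\lfloor N\theta^0(1+\delta/2)\rfloor$ for every count. Chernoff's inequality and a union bound give (3).

For the lower bound, let $P$ have independent coordinates with mean $\theta^0$, and raise one uniformly chosen mean to $\theta^1$. Apply Lemma 1 with $J=1$, $k=d$, $\Delta=\theta^0\delta$ and $t=\frac14n_*\log(1+\gamma^2d)$. It gives $P(M>t)\ge\gamma/2$, so $E_P(M)\ge\gamma^3n_*\log(1+d)/8$. $\square$

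Both of our constructions start from the following reduction. Divide the people into blocks of size $b=\lceil256n_*\rceil$. For block $i$, let $Y_{ij}$ indicate that the count of side effect $j$ exceeds $b\theta^0(1+\delta/2)$. The vectors $Y_i\in\{0,1\}^d$ are i.i.d., and their mean $h$ depends on $P$ only through $\theta(P)$. Chebyshev's inequality at $\theta^0$ and $\theta^1$, with the monotonicity of binomial tails, gives

$$\theta_j\le\theta^0\ \Rightarrow\ h_j\le\tfrac1{32},\qquad\quad \theta_j\ge\theta^1\ \Rightarrow\ h_j\ge\tfrac{31}{32}.$$

Suppose that a procedure turns $Y_1,Y_2,\dots$ into a coin toss with success probability exactly $F(h)$. Suppose also that, for absolute constants $a_0<a_1$,

$$F(h)\le a_0\ \text{ if }\max_jh_j\le\tfrac1{32},\qquad F(h)\ge a_1\ \text{ if }\max_jh_j\ge\tfrac{31}{32}. \tag{4}$$

Run it $R=R(\alpha,\beta)$ times on fresh blocks, and reject if the proportion of successes exceeds $(a_0+a_1)/2$. For $R$ large enough, this is a correlation-free $(\alpha/2,\beta/2)$-test. Its cost in people is at most $Cn_*$ times the cost of one toss in blocks, both in the worst case and on average.

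## 3 On the Maximal Sample Size

**Theorem 1.** *Under (2), the smallest maximal sample size of a correlation-free $(\alpha,\beta)$-test is $\asymp n_*\sqrt d$.*

*Proof.* **Lower bound.** Let a correlation-free $(\alpha,\beta)$-test have maximal sample size $N$. Evaluating its power under independence shows that the power is a polynomial $\Pi(\theta)$. Write

$$\Pi\big(\theta^0(\mathbf 1+t\delta z)\big)=\sum_{k\ge0}t^kq_k(z), \tag{5}$$

where $q_k$ is a homogeneous polynomial of degree $k$.

Fix $z\in\{0,1\}^d$ and $t\in[0,1]$. We may evaluate (5) under any law with these marginals. Let all coordinates with $z_j=1$ equal a single Bernoulli variable with mean $\vartheta=\theta^0(1+t\delta)$, and let the other coordinates be independent. Conditioning on the $N$ values of this variable shows that (5) equals

$$\sum_{x\in\{0,1\}^N}\varphi_z(x)\,\vartheta^{|x|}(1-\vartheta)^{N-|x|},$$

where $|x|=\sum_ix_i$ and $\varphi_z(x)\in[0,1]$ does not depend on $t$. This polynomial identity extends to complex $t$.

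The inequality $|1+w|\le1+\operatorname{Re}w+|w|^2/2$ gives, for $|t|=2$,

$$|\vartheta|+|1-\vartheta|\le1+\frac{2(\theta^0\delta)^2}{\theta^0(1-\theta^0)}\le1+\frac3{n_*}.$$

Thus (5) has modulus at most $e^{3N/n_*}$ on this circle. By Cauchy's estimate, $|q_k(z)|\le2^{-k}e^{3N/n_*}$. Put

$$K=\Big\lceil\frac{3N/n_*+\log(4/\gamma)}{\log2}\Big\rceil,\qquad q=\sum_{k\le K}q_k.$$

On $\{0,1\}^d$, the polynomial $q$ is within $\gamma/4$ of the value of (5) at $t=1$. It therefore takes values in $[-1/4,5/4]$ there, and (3) gives $q(z)-q(0)\ge\gamma/2$ for every $z\ne0$.

Let $r(u)=E\,q(Z)$, where $Z$ has independent Bernoulli$(u)$ coordinates. Then $r$ is a polynomial of degree at most $K$, and $|r-1/2|\le3/4$ on $[0,1]$. Moreover,

$$r(1/d)-r(0)\ge(1-e^{-1})\gamma/2\ge\gamma/4.$$

Markov's inequality for polynomials states that $\max_{[0,1]}|g'|\le2K^2\max_{[0,1]}|g|$ when $\deg g\le K$. Hence $\gamma d/4\le3K^2/2$. By the definition of $K$, this gives $N\ge n_*(c\sqrt d-C)$. Proposition 1 covers the remaining bounded range of $d$.

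**Upper bound.** Lemma 2 provides a polynomial $p$ on $[0,1]^d$ with $p(h)\ge15/16$ if $\max_jh_j\le1/32$, and $p(h)\le1/3$ if $\max_jh_j\ge31/32$. Lemma 3 provides a statistic $U$ of $O(\sqrt d)$ blocks with $E(U)=p(h)$ and $|U|\le B$, where $B$ is an absolute constant.

Given the data, toss a coin with success probability $(1-U/B)/2$. Its unconditional success probability is $F(h)=(1-p(h)/B)/2$, which satisfies (4). $\square$

**Remark 1.** The lower bound persists if freeness is required only on a nonempty open set of laws, such as a small neighborhood of a law with independent coordinates. Indeed, the power of a curtailed test is a polynomial in $P$. If its derivatives in the directions that preserve $\theta(P)$ vanish on an open set, they vanish everywhere.

## 4 On the ASN

Sequential sampling avoids most of the cost in Theorem 1, but an unbounded factor remains.

**Theorem 2.** *Assume (2), let $0\le\varepsilon\le1$, and put $\kappa=2+\min\{1/\varepsilon,\log d\}$, with $1/0=\infty$. Over all $\varepsilon$-free $(\alpha,\beta)$-tests, curtailed or not,*

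$$\inf\overline{ASN}\ \asymp\ n_*\log d\,\log\kappa.$$

*In particular, the order for correlation-free tests is $n_*\log d\,\log(2+\log d)$.*

*Proof.* **Upper bound.** Lemma 4 gives a coin satisfying (4) that uses $O(\log d\,\log(2+\log d))$ blocks on average. The resulting test is correlation-free, and hence $\varepsilon$-free for every $\varepsilon$.

For $\varepsilon>0$, we may instead cut off each of the $R$ tosses after $\lceil C\varepsilon^{-1}\log d\rceil$ blocks, counting an unfinished toss as a failure. By the tail bound (12) in Lemma 4, a toss then uses $O(\log d\,\log(2/\varepsilon))$ blocks on average. For $C$ large enough, some toss is cut off with probability at most $\frac12\min\{\varepsilon,\alpha,\beta\}$ under every law. The curtailed test is therefore an $\varepsilon$-free $(\alpha,\beta)$-test. The better of these two tests gives the upper bound.

**Lower bound.** By Proposition 1, we may assume that $\kappa$ exceeds a large constant. Then $L:=\lfloor(\log_2d)/10\rfloor$ is also large.

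Precede the test by a uniformly random relabeling of the side effects. This preserves (3) and does not increase $\overline{ASN}$ or the maximal sample size. The powers at two laws now differ by at most $\varepsilon$ whenever their marginals agree up to a permutation.

*Step 1: a path from $H_0$ to $H_1$.* For $0\le i\le2L$, say that a coordinate is at *level* $i$ if its mean is $\theta^0(1+i\delta/L)$. All these means lie in $[\theta^0,3/4]$. For an integer $u$ with $-L<u<2L$, let *profile* $u$ have

$$\nu_u(i)=16^{u-i}\,\mathbb 1[i\le u]$$

coordinates at each level $i\ge1$, and all remaining coordinates at level $0$. The power is at most $\alpha$ at profiles $u\le0$, and at least $1-\beta$ at profiles $u\ge L$.

For $|u|<L$, $1\le s\le L$ and $i\ge1$, define

$$g_{u,s}(i)=\sum_{r\ge0}\big[\nu_{u+s}(i+2rs)-\nu_u(i+2rs)\big].$$

This is a positive integer for $i\le u+s$ and is zero otherwise. It satisfies

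$$g_{u,s}(i)\le2\cdot16^{u+s-i},\qquad g_{u,s}(i)-g_{u,s}(i+2s)=\nu_{u+s}(i)-\nu_u(i). \tag{6}$$

Consequently, profile $u$ becomes profile $u+s$ if, for every $1\le i\le u+s$, we move $g_{u,s}(i)$ coordinates from level $\max\{i-2s,0\}$ to level $i$.

*Step 2: one law that conceals all these moves.* For $|u|<L$, we construct a law $P_u$ with profile $u$. For each pair $(s,i)$ with $1\le s\le L$ and $1\le i\le u+s$, set aside a *bank* of $4^s$ groups. Each group consists of $g_{u,s}(i)$ coordinates at level $\max\{i-2s,0\}$.

All these groups can be chosen disjoint. At a level $l\ge1$, only banks $(s,l+2s)$ occur, and only if $l<u$. By (6), the number of coordinates they use is at most

$$\sum_{s\ge1}4^s\cdot2\cdot16^{u-s-l}=\tfrac23\,\nu_u(l).$$

At level $0$, the banks use at most $\sum_{s\le L}4^s\cdot\frac2{15}16^{u+s}\le2^{10L-1}$ coordinates, while at least $d-16^L\ge2^{10L-1}$ are available.

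Regard each unused coordinate as a group by itself. Under $P_u$, the coordinates within a group are identical and different groups are independent. Note that $P_u$ does not depend on $s$.

*Step 3: a tail bound at every scale.* Put $\pi_u=\Pi(P_u)$ for $|u|<L$. For $L\le u<2L$, let $\pi_u$ be the power at any fixed law with profile $u$.

Fix an integer $s\in[\sqrt L,L]$ and an integer $u$ with $1-s\le u<L$. In each bank $(s,i)$, choose one group at random and raise it to level $i$. By Step 1, every resulting law has profile $u+s$. Apply Lemma 1 with

$$J=u+s\le2L,\qquad k=4^s,\qquad\Delta=\frac{2s\theta^0\delta}L,\qquad t=t_s:=\frac{n_*L^2}{32s}.$$

Here $4t\Delta^2/\theta^0=s/2$ and $e^{s/2}/4^s\le2^{-s}$. We obtain

$$\pi_{u+s}-\pi_u\le P_u(M>t_s)+\varepsilon+\tau_L,\qquad\tau_L:=\tfrac12\sqrt{\exp\big(2L\,2^{-\sqrt L}\big)-1}.$$

Sum over $u=1-s,\dots,L-1$. The left side telescopes to

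$$\sum_{u=L}^{L+s-1}\pi_u-\sum_{u=1-s}^{0}\pi_u\ \ge\ s\gamma.$$

Since $L$ is large, $2L\tau_L\le\gamma/4$. With $s_0=\max\{\sqrt L,\,8L\varepsilon/\gamma\}$, it follows that

$$\sum_{|u|<L}P_u(M>t_s)\ge\frac{s\gamma}2\qquad\text{for all integers }s\in[s_0,L]. \tag{7}$$

*Step 4: adding the scales.* The same laws appear in (7) for every $s$. Since $E_P(M)=\int_0^\infty P(M>t)\,dt$,

$$2L\cdot\overline{ASN}\ \ge\sum_{s_0\le s\le L}(t_s-t_{s+1})\frac{s\gamma}2=\frac{\gamma n_*L^2}{64}\sum_{s_0\le s\le L}\frac1{s+1}\ \ge\ \frac{\gamma n_*L^2}{64}\log\frac L{3s_0}.$$

Finally, $L/s_0=\min\{\sqrt L,\gamma/(8\varepsilon)\}\ge c\sqrt\kappa$. As $\kappa$ is large, the last logarithm is at least $\frac14\log\kappa$. $\square$

**Corollary 1.** *Under (2), if $(\log d)^{-1/2}\le\varepsilon\le1$, the smallest maximal sample size of an $\varepsilon$-free $(\alpha,\beta)$-test is $\asymp n_*\varepsilon^{-1}\log d$.*

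*Proof.* The curtailed test in the preceding proof gives the upper bound. If $1/\varepsilon$ exceeds a large constant, (7) shows that the maximal sample size exceeds $t_{\lceil s_0\rceil}\ge cn_*L/\varepsilon$. Otherwise Proposition 1 suffices. $\square$

**Remark 2.** Suppose that the nominal rates $\theta_j^0\le1/4$ differ, with $\theta_j^1=\theta_j^0(1+\delta)$ as in Section 5 of Wang and Boukai (2024b). Our upper bounds hold with $\theta^0=\min_j\theta_j^0$, using the block thresholds $b\theta_j^0(1+\delta/2)$. Our lower bounds hold with $\theta^0=\max_j\theta_j^0$. To see this, take data from the common-rate problem and retain each occurrence of side effect $j$ independently with probability $\theta_j^0/\theta^0$. The orders are therefore unchanged when the nominal rates are within a fixed factor of one another.

## 5 Summary and Discussion

Under (2), the Wang–Boukai rule already has the optimal order $n_*\log d$ for meeting fixed error bounds under unknown dependence. Making the entire power function free of that dependence multiplies the optimal maximal sample size by order $\sqrt d/\log d$, and the optimal worst-case ASN by order $\log\log d$. This is a quantitative counterpart of the results of Dantzig and Stein. Here both curtailed and uncurtailed correlation-free tests exist, but the maximal sample size is polynomial in $d$ while the ASN can be nearly logarithmic.

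The constructions are randomized and their constants are large, so they establish what is attainable and are not proposed as practical designs. The ASN lower bound concerns the worst case over all laws, including those with rates between $\theta^0$ and $\theta^1$.

We have not determined whether a single correlation-free test attains both optimal orders. The optimal maximal sample size for $0<\varepsilon<(\log d)^{-1/2}$ also remains open, as does the sharp dependence on $(\alpha,\beta)$.

## 6 Technical Derivations

All constants in this section are absolute.

### A.1 Concealing a raised group

The first lemma is the usual second-moment bound for a mixture (see, for example, Addario-Berry et al., 2010), applied to a stopped experiment.

**Lemma 1.** *Under $P$, let the coordinates be partitioned into independent groups, with the coordinates in each group identical. Consider $J$ disjoint banks of $k$ groups each, whose means lie in $[\theta^0,3/4]$. Before sampling begins, choose one group uniformly and independently in each bank, and change its mean by a prescribed amount of size at most $\Delta$. For any test, let $\bar\Pi$ be its average power under the resulting random law. Then, for $t>0$,*

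$$\bar\Pi\le\Pi(P)+P(M>t)+\frac12\sqrt{\Big(1+\frac{e^{4t\Delta^2/\theta^0}-1}k\Big)^J-1}.$$

*Proof.* Let $n=\lfloor t\rfloor$. For the first $n$ people, the likelihood ratio of the mixture with respect to $P$ is a product of $J$ independent factors. Each factor is the average of $k$ independent likelihood ratios, one for each group. For a group with mean $a$, this ratio has mean one and second moment at most

$$\Big(1+\frac{\Delta^2}{a(1-a)}\Big)^n\le e^{4t\Delta^2/\theta^0}.$$

By the Cauchy–Schwarz inequality, the last term in the lemma therefore bounds the total variation distance.

Consider the event that the test has either rejected or not stopped by time $n$. It depends only on the first $n$ people and the auxiliary randomization. It contains the rejection event, and its probability under $P$ is at most $\Pi(P)+P(M>t)$. $\square$

### A.2 A polynomial with slow growth off the real cube

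Let $m$ be the smallest odd integer with $m\ge16\sqrt d$.

**Lemma 2.** *There are an absolute constant $A\ge1$ and a real polynomial $p$ of degree at most $5m$ such that, for $h\in[0,1]^d$:*

*(i) $p(h)\ge15/16$ if $\max_jh_j\le1/32$;*

*(ii) $p(h)\le1/3$ if $\max_jh_j\ge31/32$;*

*(iii) $|p(h+\zeta)|\le A\,(1+\|\zeta\|^{9/4})^{Am}$ for all $\zeta\in\mathbb C^d$.*

The exponent $9/4$ matters because it exceeds $2$, which lets Lemma 3 avoid a factor $\log d$. We attach a weighted half-line to each side effect, following the idea of error reduction by a walk on a line in Belovs and Jeffery (2025). The geometric damping of the weights is what gives (iii). The product in Step 1 is a polynomial version of the classical construction of Ingham (1934).

*Proof.* *Step 1: a polynomial in one variable.* For odd $n$ and $\omega=\sin\phi$, let

$$D_n(\omega)=\frac{\sin n\phi}{n\sin\phi}=\frac1n\sum_{|k|\le(n-1)/2}e^{2\mathrm ik\phi}.$$

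This is a real polynomial of degree $n-1$ with $D_n(0)=1$. Write $\omega=u+\mathrm iv$. On $|\omega|\le3/4$ we have $|\arcsin'\omega|\le2$, so $|\operatorname{Im}\phi|\le2|v|$ and

$$|D_n(\omega)|\le e^{2n|v|}\min\{1,1/(n|u|)\}.$$

Define

$$Q=D_m^2\prod_{l\ge1}D_{3^l}^{\,2b_l},\qquad b_l=\lfloor m\,3^{-3l/2}\rfloor.$$

Since $2m+2\sum_l3^lb_l\le5m$, the degree of $Q$ is at most $5m$. Also,

$$Q(0)=1,\qquad0\le Q(u)\le\min\{1,(mu)^{-2}\}\quad\text{for real }|u|\le3/4. \tag{8}$$

For $0<|u|\le3/4$, choose $l$ with $3\le3^l|u|<9$. Then $(3^l|u|)^{-2b_l}\le9^{-b_l}$ and $b_l\ge m|u|^{3/2}/27-1$. Hence

$$|Q(\omega)|\le9\min\{1,(mu)^{-2}\}\exp\big(10m|v|-m|u|^{3/2}/13\big),\qquad|\omega|\le3/4. \tag{9}$$

*Step 2: definition of $p$.* Take a tree with root $o$ and $d$ infinite legs. Leg $j$ has vertices $(j,1),(j,2),\dots$, and we write $(j,0)=o$. Put $a_k=2^{-k-4}$. For $w\in\mathbb C^d$, let $H_w$ be the symmetric matrix with the following edge weights, for $k\ge1$:

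- The edge from $(j,2k-2)$ to $(j,2k-1)$ has weight $a_kw_j$, divided by $\sqrt d$ when $k=1$.
- The edge from $(j,2k-1)$ to $(j,2k)$ has weight $a_k$.

All other entries are zero. The edges of the first kind form a star together with disjoint edges, and those of the second kind are disjoint. As an operator on $\ell^2$ of the vertices, $H_w$ therefore satisfies

$$\|H_w\|_{op}\le(1+\|w\|)/32. \tag{10}$$

With $e_o$ the unit vector at the root, define

$$p(h)=\langle e_o,Q(H_w)e_o\rangle,\qquad w_j=\tfrac18+4h_j.$$

This is a real polynomial of degree at most $5m$. For $h\in[0,1]^d$, the operator $H_w$ is self-adjoint with norm less than $1/4$.

*Step 3: proof of (i) and (ii).* In case (i), every $w_j\le1/4$. Let $f(o)=1$, let $f(j,2k)=(-w_j)^k/\sqrt d$ for $k\ge1$, and let $f$ vanish elsewhere. Then $H_wf=0$ and $\|f\|_2^2\le16/15$. The spectral measure of $e_o$ thus has mass at least $15/16$ at zero, and (8) gives (i).

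In case (ii), some $w_j\ge4$. On that leg put

$$g(j,2k-1)=\frac{(-1)^{k-1}\sqrt d}{a_kw_j^k},\qquad k\ge1,$$

and let $g$ vanish elsewhere. Then $H_wg=e_o$ and $\|g\|_2^2\le256d/3\le m^2/3$. By (8),

$$p(h)=\langle g,H_w^2Q(H_w)g\rangle\le\|g\|_2^2/m^2\le1/3.$$

*Step 4: a resolvent bound for small $\zeta$.* Put $x=64\|\zeta\|$, and suppose that $0<x\le x_0$ for a small absolute constant $x_0$. Write

$$w_j=\tfrac18+4(h_j+\zeta_j)=r_je^{\mathrm i\psi_j},\qquad0<r_j\le5,\quad|\psi_j|\le x.$$

Let $K=\lceil3\log_2(1/x)\rceil$ and $\eta=x^{3/4}$. We choose $x_0$ so that $2Kx\le\eta\le1/16$.

Let $\Lambda$ be the diagonal unitary operator with entry $1$ at $o$, entry $e^{\mathrm i\min\{k,K\}\psi_j}$ at $(j,2k-1)$, and entry $e^{-\mathrm i\min\{k,K\}\psi_j}$ at $(j,2k)$. The difference $\Xi=H_w-\Lambda H_r\Lambda$ is supported on the edges of the first kind with $k>K$, which are disjoint. Hence

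$$\|\Xi\|_{op}\le10a_{K+1}\le x^3,\qquad\|\Lambda^{-2}-I\|_{op}\le\eta.$$

Now

$$\Lambda^{-1}(\omega-H_w)\Lambda^{-1}=(\omega-H_r)+\big[\omega(\Lambda^{-2}-I)-\Lambda^{-1}\Xi\Lambda^{-1}\big].$$

The bracket has norm at most $\eta|\omega|+x^3$. This is at most $|v|/2$ whenever

$$|v|\ge v_0(u):=4\eta|u|+4x^3+1/m.$$

Since $H_r$ is self-adjoint, a Neumann series then gives $\|(\omega-H_w)^{-1}\|_{op}\le2/|v|\le2m$. For $|\omega|\ge1/2$, the bound $2m$ follows directly from (10). Thus the spectrum of $H_w$ lies in

$$\Omega=\{u+\mathrm iv:\ |u|<1/2,\ |v|<v_0(u)\},$$

and the resolvent has norm at most $2m$ on $\partial\Omega$.

*Step 5: proof of (iii).* The contour $\partial\Omega$ lies in $|\omega|\le3/4$. On it, the exponent in (9) is at most

$$10+40mx^3+m\sup_{u\ge0}\big(40\eta u-u^{3/2}/13\big)\le10+Cm\eta^3=10+Cmx^{9/4}.$$

Also $\oint_{\partial\Omega}\min\{1,(mu)^{-2}\}\,|d\omega|\le C/m$. Cauchy's formula

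$$Q(H_w)=\frac1{2\pi\mathrm i}\oint_{\partial\Omega}Q(\omega)(\omega-H_w)^{-1}d\omega$$

now gives $|p(h+\zeta)|\le C\exp(Cm\|\zeta\|^{9/4})$. This proves (iii) for $x\le x_0$, the case $\zeta=0$ following by continuity.

For $x>x_0$, apply Cauchy's estimate and (9) on $|\omega|=3/4$. They bound the coefficients of $Q$ by $C^m$, so (10) gives $|p(h+\zeta)|\le C^m(1+\|\zeta\|)^{5m}$. Since $\|\zeta\|$ is now bounded away from zero, (iii) holds for $A$ large enough. $\square$

### A.3 A bounded unbiased estimator

We use the symmetric unbiased estimator of Halmos (1946). To bound it, we express it as an average of values of $p$ at complex points. Complex perturbations are a known device for unbiased estimation in the normal model (Stefanski, 1989). Formula (11) below is a distribution-free analogue.

**Lemma 3.** *Let $p$ and $A$ be as in Lemma 2, and let $N=\lceil640Am\rceil$. There is a real function $U$ on $(\{0,1\}^d)^N$, bounded by an absolute constant $B$, such that $E\,U(Y_1,\dots,Y_N)=p(h)$ for all i.i.d. vectors $Y_i\in\{0,1\}^d$ with mean $h$.*

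*Proof.* Let $G$ have the Gamma distribution with shape $N+1$ and scale $1$. Independently, let $\xi_1,\dots,\xi_N$ be i.i.d. copies of $2e^{\mathrm i\phi}$, where $\phi$ has density $(1+\cos\phi)/(2\pi)$ on $[-\pi,\pi]$. Then

$$E\,G^{-k}=\frac{(N-k)!}{N!}\ \ (0\le k\le N),\qquad E\,\xi_i=1,\qquad E\,\xi_i^k=0\ \ (k\ge2).$$

For $a\in\mathbb R^d$, define

$$U(y_1,\dots,y_N)=E\,p\Big(a+\frac1G\sum_{i=1}^N\xi_i(y_i-a)\Big). \tag{11}$$

Expand $p(a+v)=\sum_{k\le5m}T_k(v,\dots,v)$, where $T_k$ is a real symmetric $k$-linear form. Terms with a repeated index have expectation zero, so

$$U(y_1,\dots,y_N)=\sum_k\frac{(N-k)!}{N!}\sum_{i_1,\dots,i_k\text{ distinct}}T_k(y_{i_1}-a,\dots,y_{i_k}-a).$$

Thus $U$ is real, symmetric and affine in each argument, and $U(y,\dots,y)=p(y)$. By independence, $E\,U(Y_1,\dots,Y_N)=p(h)$.

By polarization, a symmetric function that is affine in each argument is determined by its diagonal. Hence $U$ does not depend on $a$. For fixed data we may therefore take $a=\bar y$, the sample mean. Put

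$$W=\frac1N\sum_i\xi_i(y_i-\bar y),\qquad\sigma=\max\Big\{1,\frac N{2G}\Big\}.$$

The perturbation in (11) has norm at most $2\sigma\|W\|$. By Lemma 2(iii) and independence,

$$|U|\le A\cdot E\,\sigma^{9Am/4}\cdot E\exp\big(5Am\|W\|^{9/4}\big).$$

With $k=\lfloor N/2\rfloor\ge9Am/4$, the first expectation is at most $1+(N/2)^k(N-k)!/N!\le2$.

For the second, note that $E\,W=0$ and $\|W\|\le2$. Hoeffding's inequality for the real and imaginary parts gives $\Pr(\|W\|>t)\le4d\,e^{-Nt^2/16}$. Therefore

$$V:=\max\{0,\ N\|W\|^2/16-\log(4d)\}$$

satisfies $\Pr(V>t)\le e^{-t}$, and $E\,e^{V/2}\le2$.

If $V\le\log(4d)$, then, since $N\ge m\ge\sqrt d$,

$$5Am\|W\|^{9/4}\le5A\,\big(32\log(4d)\big)^{9/8}m^{-1/8}\le C.$$

If $V>\log(4d)$, then

$$5Am\|W\|^{9/4}\le10Am\|W\|^2\le320AmV/N\le V/2.$$

It follows that $|U|\le2A(e^C+2)$. $\square$

### A.4 An exact coin for the soft maximum

We use the reverse-martingale form (Łatuszyński et al., 2011) of the method of Nacu and Peres (2005). Bias correction improves its tails, as in Holtz et al. (2011). The derivative bounds for the soft maximum are standard; see Chernozhukov et al. (2013). What we need is a cost bound that is uniform over the dependence and sharp in $d$.

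**Lemma 4.** *Let $\lambda=4\log d$ and*

$$F(h)=\frac14+\frac1{4\lambda}\log\sum_{j=1}^de^{\lambda h_j}.$$

*Then $F$ satisfies (4). There is a procedure that, given i.i.d. vectors $Y_i\in\{0,1\}^d$ with any law and mean $h$, produces a coin with success probability $F(h)$. The number $T$ of vectors it uses satisfies, for all $t>0$,*

$$\Pr(T>t)\le C\min\{1,\ \lambda/t,\ \lambda^{7/2}t^{-3/2}\}. \tag{12}$$

*In particular, $E(T)\le C\lambda\log\lambda$.*

*Proof.* We have $0\le F(h)-\frac14(1+\max_jh_j)\le\frac1{16}$. Thus $F\in[1/4,9/16]$ on $[0,1]^d$, and (4) holds with the constants $41/128$ and $63/128$.

Give index $j$ probability proportional to $e^{\lambda h_j}$. The second and third derivatives of $F$ are then $\lambda/4$ times a covariance and $\lambda^2/4$ times a joint third central moment. Hence, everywhere on $\mathbb R^d$,

$$|F''[v_1,v_2]|\le\lambda\|v_1\|\|v_2\|,\qquad|F'''[v_1,v_2,v_3]|\le2\lambda^2\|v_1\|\|v_2\|\|v_3\|. \tag{13}$$

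For $n\ge2$, let $\bar Y_n$ be the sample mean. Let $\Sigma_n$ be the sample covariance matrix, that is, the average of $\frac12(Y_i-Y_l)(Y_i-Y_l)^\top$ over distinct $i,l\le n$. Define

$$f_n=F(\bar Y_n)-\frac1{2n}\langle F''(\bar Y_n),\Sigma_n\rangle.$$

By (13), $|f_n-F(\bar Y_n)|\le\lambda/n$. In particular, $E f_n\to F(h)$.

Fix the values $Y_1,\dots,Y_{2n}$, and let $\operatorname{Av}$ denote the average over all their permutations. Put

$$\Delta=\bar Y_n-\bar Y_{2n}=\frac1{2n}\sum_{i=1}^n(Y_i-Y_{n+i}).$$

Under a random permutation, conditionally on the unordered pairs, the $n$ summands have independent symmetric signs. It follows that

$$\operatorname{Av}\Delta=0,\qquad\operatorname{Av}\Delta\Delta^\top=\frac{\Sigma_{2n}}{2n},\qquad\operatorname{Av}\|\Delta\|^k\le C(\lambda/n)^{k/2}\quad(k=1,3),$$

where the last bound uses Hoeffding's inequality and a union bound. By symmetry, $\operatorname{Av}\Sigma_n=\Sigma_{2n}$.

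We compare $f_{2n}$ with $\operatorname{Av}f_n$ in two ways. First, add the $n$ signed summands of $\Delta$ one at a time. By (13), each changes the average of $F$ by at most $\lambda/(8n^2)$. Hence $|f_{2n}-\operatorname{Av}f_n|\le2\lambda/n$.

Second, Taylor's formula at $\bar Y_{2n}$ and (13) give

$$\operatorname{Av}F(\bar Y_n)=F(\bar Y_{2n})+\frac1{4n}\langle F''(\bar Y_{2n}),\Sigma_{2n}\rangle+O\big(\lambda^2\operatorname{Av}\|\Delta\|^3\big),$$

$$\operatorname{Av}\langle F''(\bar Y_n),\Sigma_n\rangle=\langle F''(\bar Y_{2n}),\Sigma_{2n}\rangle+O\big(\lambda^2\operatorname{Av}\|\Delta\|\big).$$

The main terms of $\operatorname{Av}f_n$ add up to exactly $f_{2n}$. For every data sequence we therefore have

$$|f_{2n}-\operatorname{Av}f_n|\le e_n:=C_1\min\{\lambda/n,\ \lambda^{7/2}n^{-3/2}\},$$

where $C_1\ge1$ is absolute. Note that $e_{2n}\le e_n/2$.

Let $n_0$ be the smallest power of two with $n_0\ge12C_1\lambda$, and set

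$$Z=f_{n_0}+\sum_{n=n_0,2n_0,4n_0,\dots}(f_{2n}-\operatorname{Av}f_n).$$

The series converges uniformly, and $|Z-F(\bar Y_{n_0})|\le\lambda/n_0+2e_{n_0}\le1/4$. Thus $Z\in[0,1]$. Since $E(\operatorname{Av}f_n)=Ef_n$, the expectations telescope to $E(Z)=F(h)$.

Let $Z_n$ be the partial sum determined by the first $n$ vectors, so that $|Z-Z_n|\le2e_n$. Draw an independent uniform variable $V$ on $[0,1]$. Stop at the first $n\in\{n_0,2n_0,\dots\}$ with $|V-Z_n|>2e_n$, and declare success if $V<Z_n$.

For each such $n$ we have $\Pr(T>n)\le4e_n$. This gives (12) and shows that $T$ is finite almost surely. Upon stopping, $V<Z_n$ holds exactly when $V<Z$, so the success probability is $F(h)$.

Finally, integrate (12). The ranges $[0,\lambda]$ and $[\lambda^5,\infty)$ each contribute $O(\lambda)$, and $[\lambda,\lambda^5]$ contributes $O(\lambda\log\lambda)$. $\square$
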